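# How many predictors can sufficient variable selection handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient variable selection scores each of $p$ predictors by its dependence on the response and the other predictors jointly. We determine the dimension up to which such scores can work. Suppose the dependence has strength $\delta$ and appears only after $k\ge1$ other predictors are joined to the response. Consider statistics whose terms involve at most $m$ observations of the scored predictor, with arbitrary dependence on the remaining variables. Distance covariance and the Hilbert–Schmidt Independence Criterion have $m=2$. For fixed $k$, fixed even $m$ and small $\delta$, the worst-case sample size needed for screening by thresholding such statistics is $p^{k/m}/\delta^2$, up to powers of $\ln p$. Below this size, in an explicit regression model, every such rule performs essentially like random selection. No moment condition is placed on the statistics. Above it, one statistic succeeds for all $k$ at once, under any distribution in which all but $\sqrt p$ predictors are independent of every other variable jointly.

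*AMS 2010 subject classifications:* primary 62H20; secondary 62G10, 62G20

*Keywords:* Distance correlation; Feature screening; Interaction; Polynomial threshold test; Sufficient variable selection

## 1. Introduction

Screening is the usual first step in a regression with very many predictors. Marginal methods, based on Pearson correlation [7] or distance correlation [13], allow the number of predictors $p$ to grow exponentially in a power of the sample size $n$. They cannot see an active predictor that is marginally independent of the response.

Yang, Yin and Zhang [20] addressed this by scoring $X_\alpha$ against the response and all other predictors together. They used distance correlation (DC) [18] and the correlation (HR) built from the Hilbert–Schmidt Independence Criterion (HSIC) [9]. They proved sure screening for $\ln p=o(n^{1-2\nu})$, provided the nonzero population scores are at least of order $n^{-\nu}$. These scores, however, depend on $p$, because each added predictor dilutes them. How large can $p$ really be, and could a better measure of dependence remove the limitation?

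The loss of power of distance and kernel tests in high dimension is well documented [16,22]. For the customary bandwidths, [19,21] relate the moments that can be detected to polynomial relations between $n$ and $p$. Liu and Ruan [14] meet a similar dilution for pure interactions. These results concern particular families of statistics. Lower bounds that cover all kernels usually control the prediction error for parities [4], or the signal-to-noise ratio of statistics involving few observations at a time [2]. A small signal-to-noise ratio does not by itself show that thresholding the statistic fails. Lower bounds for thresholded polynomials were obtained in [6], for non-Gaussian component analysis.

In this paper we find the limit, up to logarithmic factors, for each class of statistics of fixed even degree $m$, as defined in Section 2.2. For predictors that need $k\ge1$ partners and have signal $n^{-\nu}$, $0<\nu<1/2$, the largest workable dimension is
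$$p=n^{m(1-2\nu)/k+o(1)}.$$
The lower bound concerns actual selection probabilities. It allows arbitrary measurable kernels, including kernels learned from the response and the other predictors. The upper bound assumes that at most $\sqrt p$ predictors have a nonzero score. For $m=2$ it is attained by an HSIC whose kernel gives each predictor the weight $p^{-1/2}$. For a fixed model this needs about $p^{k/2}$ observations. With independent Gaussian predictors, we show that the signal in the two distance covariances of [20] is negligible until $n$ reaches $p^{k+1/2}$ and $p^{k-1/2}$, respectively.

Section 2 defines the classes of statistics and the new procedure. Section 3 states the matching bounds, Section 4 treats DC and HR, and Section 5 is a short discussion. Proofs are in the Appendix.

Throughout, $Y$ is real, $\mathbf X=(X_1,\dots,X_p)^\top$, and $\mathbf X_{-\alpha}$ omits $X_\alpha$. The data are $n$ iid copies of $(Y,\mathbf X)$. We write $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^\top/n$ for the centering matrix.

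## 2. Methodology

### 2.1. The order of a predictor

The one-stage procedure of [20] targets
$$\mathcal D^*=\{\alpha: X_\alpha\text{ is not independent of }(Y,\mathbf X_{-\alpha})\}.$$
Let $s=|\mathcal D^*|$, and call the other predictors *noise*. Removing them one at a time shows that they are mutually independent and independent of $(Y,\mathbf X_{\mathcal D^*})$. If all predictors are independent, $\mathcal D^*$ is the active set.

Put $U_0=\Phi(Y)$ and $U_j=\Phi(X_j)$, where $\Phi$ is the standard normal distribution function. For $S\subseteq\{1,\dots,p\}\setminus\{\alpha\}$ and $t\in[0,1]^{p+1}$, let
$$c_{\alpha,S}(t)=\operatorname{cov}\Big\{\mathbf 1(U_\alpha>t_\alpha),\prod_{j\in S\cup\{0\}}\mathbf 1(U_j>t_j)\Big\}.$$
As in [1], this function vanishes almost everywhere if and only if $X_\alpha$ is independent of $(Y,\mathbf X_S)$.

**Definition 1.** The *signal* of $X_\alpha$ with $k$ partners is $\delta_{\alpha,k}=\max_{|S|\le k}(\int c_{\alpha,S}^2\,dt)^{1/2}$. For $\alpha\in\mathcal D^*$, the *order* of $X_\alpha$ is the least $k$ with $\delta_{\alpha,k}>0$.

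Order zero means marginal dependence on $Y$. Putting a noise predictor into $S$ multiplies $c_{\alpha,S}$ by a probability. The maximum is therefore attained with $S\subseteq\mathcal D^*$, and the signal does not change when noise predictors are added.

### 2.2. The degree of a statistic

**Definition 2.** Let $V$ be one of $Y,X_1,\dots,X_p$. A statistic $T$ has *degree $m$ in $V$* if
$$T=\sum_{A\subseteq\{1,\dots,n\},\ |A|\le m}T_A,$$
where $T_A$ is a real measurable function of $(V_i)_{i\in A}$ and of all observations on all other variables. A *threshold rule of degree $m$* selects $\hat{\mathcal D}=\{\alpha:T_\alpha\ge0\}$, where each $T_\alpha$ has degree $m$ in $X_\alpha$ or in $Y$.

The cutoff is absorbed into the term $A=\emptyset$. This notion relaxes the sample-wise degree of [2], since only one variable is restricted.

The squared sample distance covariance of $X_\alpha$ and $(Y,\mathbf X_{-\alpha})$ has degree two in $X_\alpha$ and in $Y$. So does the sample HSIC with fixed kernels, with or without bias correction. The degree in $X_\alpha$ is still two if the kernel on $(Y,\mathbf X_{-\alpha})$ is learned from those variables or replaced by a nearest-neighbor graph. The same holds if the covariances are summed over slices of $Y$.

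For predictors with values $\pm1$, the normalized one-stage rules of [20] are also covered. Let $\sigma$ be the vector of observations on $X_\alpha$, and assume it is not constant. Its centered distance matrix and its centered Gaussian kernel matrix are multiples of $\mathbf J\sigma\sigma^\top\mathbf J$. Hence the squared sample DC and the sample HR have the form $\sigma^\top\mathbf B\sigma/\sigma^\top\mathbf J\sigma$, with $\mathbf B$ free of $\sigma$. Thresholding at $t$ amounts to checking $\sigma^\top(\mathbf B-t\mathbf J)\sigma\ge0$.

### 2.3. A rescaled independence measure

Let $m\ge2$ be even and $\theta=p^{-1/2}$. For a set $I=\{i_1,\dots,i_m\}$ of observations, define
$$\kappa_j(I)=\min_{i\in I}U_{ij},\qquad L_\alpha(I)=\prod_{1\le j\le p,\ j\ne\alpha}\{1+\theta\kappa_j(I)\}.$$
For $2m$ distinct indices $i_1,i_1',\dots,i_m,i_m'$, let
$$h_\alpha=\kappa_0(I)L_\alpha(I)\int_0^1\prod_{l=1}^m\{\mathbf 1(U_{i_l\alpha}>t)-\mathbf 1(U_{i_l'\alpha}>t)\}\,dt. \tag{1}$$
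Since $\kappa_j(I)=\int_0^1\prod_{i\in I}\mathbf 1(U_{ij}>t)\,dt$, expanding $L_\alpha$ gives
$$\mathrm Eh_\alpha=\sum_S\theta^{|S|}\int c_{\alpha,S}^m\,dt.$$
This is positive exactly when $\alpha\in\mathcal D^*$.

Product kernels of this form are familiar from discrepancy theory [12]. Sums of independence statistics over subsets appear in [3], and sums of higher powers of covariances in [11]. What matters here is the value of $\theta$. A signal with $k$ partners receives weight $\theta^k$, while the noise predictors inflate the relative second moment of $L_\alpha$ by at most $(1+\theta^2)^p$. The weight $p^{-1/2}$ is the largest order for which this bound stays finite. By comparison, the Gaussian kernel of [20] gives each coordinate a weight of order one, and the median bandwidth gives a weight of order $1/p$.

### 2.4. Algorithm

1. For each $\alpha$, let $\hat v_\alpha$ be the average of $h_\alpha$ over all tuples of distinct indices. Let $\hat L_\alpha$ be the average of $L_\alpha(I)$ over all $I$.
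2. Compute $\hat u^\circ_\alpha=\hat v_\alpha/\hat L_\alpha$.
3. For a chosen $\tau\ge1$, select $\hat{\mathcal D}^\circ=\{\alpha:\hat u_\alpha^\circ\ge\tau(\ln p/n)^{m/2}\}$.

Multiplying out the integrand in (1) shows that $\hat u^\circ_\alpha$ has degree $m$ in $X_\alpha$. It also has degree $m$ in $Y$. For $m=2$, $\hat v_\alpha$ is the unbiased HSIC of [17]. In that case all $p$ scores cost $O(n^2p)$ operations, because each $L_\alpha$ is one common product with a factor removed.

## 3. Theoretical properties

The upper bound needs one condition.

(C1): $s\le\sqrt p$.

The law of $(Y,\mathbf X_{\mathcal D^*})$ and the marginal laws of the noise predictors are arbitrary.

**Theorem 1.** *Assume* (C1). *Let $m\ge2$ be even, $p\ge3$, $n\ge\max(2m,\ln p)$ and $\tau\ge1$. There is a constant $C$, depending only on $m$, such that the following holds with probability at least $1-C/\tau-C/n$. The set $\hat{\mathcal D}^\circ$ is contained in $\mathcal D^*$, and it contains every $\alpha$ for which*
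$$n\delta_{\alpha,k}^2\ge16\tau^2p^{k/m}\ln p\quad\text{for some }k\ge0. \tag{2}$$

The procedure does not use $k$. For $k=0$, (2) gives the exponential dimensionality of marginal screening. Each further partner costs a factor $p^{1/m}$.

To show that this cost is necessary, let the predictors be iid and symmetric with no atom at zero. Gaussian and $\pm1$ predictors are examples. For a set $\mathcal D$ of size $k+1$, consider
$$Y=\beta\prod_{j\in\mathcal D}\operatorname{sign}(X_j)+\epsilon, \tag{3}$$
where $\epsilon$ is independent of $\mathbf X$ with density $e^{-|x|}/2$. Here $\mathcal D^*=\mathcal D$, and each active predictor has order $k$. With $S=\mathcal D\setminus\{\alpha\}$ and $z_j=\Phi^{-1}(t_j)$, we have almost everywhere
$$c_{\alpha,S}(t)=\tfrac12\Pr(|\epsilon-z_0|\le\beta)\prod_{j\in\mathcal D}\Pr(X_j>|z_j|).$$
Thus, for fixed $k$ and a fixed predictor law, $\delta_{\alpha,k}$ is of exact order $\beta$ when $0<\beta\le1$.

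Let $P_{\mathcal D}$ be the law of the sample under (3), and let $\bar P_\alpha$ be its average over all $\mathcal D\ni\alpha$. Let $P_0$ be the law of the sample when $Y$ has the same marginal law but is independent of $\mathbf X$. Write $\bar{\mathrm E}$ for expectation when $\mathcal D$ is uniformly random and the sample follows $P_{\mathcal D}$.

**Theorem 2.** *For integers $k,m\ge1$ and $\varepsilon>0$ there is $c=c(k,m,\varepsilon)>0$ with the following property. Suppose that $p\ge k+2$, $0<\beta\le c$ and*
$$1+n\beta^2\le c\,p^{k/m}(\ln p)^{-2-k/m}. \tag{4}$$
*Then for every $\alpha$ and every statistic $T$ of degree $m$ in $X_\alpha$ or in $Y$,*
$$|\bar P_\alpha(T\ge0)-P_0(T\ge0)|\le\varepsilon. \tag{5}$$
*Consequently:*

(a) *Every threshold rule of degree $m$ satisfies*
$$\bar{\mathrm E}\,\frac{|\hat{\mathcal D}\cap\mathcal D|}{k+1}\le \mathrm E_0\,\frac{|\hat{\mathcal D}|}{p}+\varepsilon.$$

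(b) *If $T_1,\dots,T_p$ have degree $m$ in $Y$ and $r_\alpha=|\{j:T_j\ge T_\alpha\}|$, then*
$$\bar{\mathrm E}\,\frac1{k+1}\sum_{\alpha\in\mathcal D}r_\alpha\ge(1/2-\varepsilon)p.$$

By (a), an active predictor is retained hardly more often than a predictor in a data set with no signal. Part (b) is the corresponding statement for ranking.

To compare with [20], replace the signal condition of that paper by one that is unaffected by noise predictors.

(C2): $\delta_{\alpha,k}\ge n^{-\nu}$ for all $\alpha\in\mathcal D^*$.

**Corollary 1.** *Fix $k\ge1$, an even $m\ge2$, $\nu\in(0,1/2)$ and $a>0$. Let $p=\lceil n^a\rceil$, and let $\mathcal P_n$ be the set of laws satisfying* (C1) *and* (C2).

(a) *If $a<m(1-2\nu)/k$ and $\tau=\ln n$, then $\inf_{\mathcal P_n}\Pr(\hat{\mathcal D}^\circ=\mathcal D^*)\to1$.*

(b) *If $a>m(1-2\nu)/k$, then every sequence of threshold rules of degree $m$ with $\sup_{\mathcal P_n}\mathrm E|\hat{\mathcal D}|=o(p)$ has $\inf_{\mathcal P_n}\Pr(\mathcal D^*\subseteq\hat{\mathcal D})\to0$.*

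Part (a) follows from Theorem 1. For (b), take $\beta$ to be a large multiple of $n^{-\nu}$. For large $n$, model (3) and its null version both lie in $\mathcal P_n$, and Theorem 2(a) applies with any fixed $\varepsilon$.

## 4. Comparison with DC and HR

We now locate the measures of [20] relative to the optimal exponent $k/2$.

(C3): The predictors are iid $\mathcal N(0,1)$. The set $\mathcal D^*$ and the law of $(Y,\mathbf X_{\mathcal D^*})$ do not depend on $p$, and $Y$ has moments of all orders.

Let $\mathbf W$ be the vector of noise predictors, and write $\hat{\mathcal V}(\cdot)=\widehat{\operatorname{dcov}}{}^2(X_\alpha,\cdot)$ for the sample statistic used in [20].

**Theorem 3.** *Assume* (C3), *let $X_\alpha$ have order $k\ge1$, and let $p\to\infty$ with any $n=n(p)\ge2$.*

(a) *With the Gaussian kernels of* [20], *scaled by the population covariance matrices,*
$$\mathrm{HR}\{X_\alpha,(Y,\mathbf X_{-\alpha})\}\le(5/9)^{(p-s)/4}.$$

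(b) *The one-stage distance covariance satisfies*
$$\hat{\mathcal V}(Y,\mathbf X_{-\alpha})=\hat{\mathcal V}(\mathbf W)+O_P(p^{-k-1/2}+n^{-1}p^{-1/2}).$$

(c) *For a sample of size $n$ from a fixed slice of $Y$ with positive probability,*
$$\hat{\mathcal V}(\mathbf X_{-\alpha})=\hat{\mathcal V}(\mathbf W)+O_P(p^{-k+1/2}+n^{-1}p^{-1/2}).$$

*In* (b) *and* (c), *the standard deviation of $\hat{\mathcal V}(\mathbf W)$ is at least a constant times $1/n$.*

By (a), the signal condition of [20] for the one-stage HR can hold under (C3) only if $p=O(\ln n)$. The statistic $\hat{\mathcal V}(\mathbf W)$ compares two independent vectors and carries no signal. The one-stage statistic differs from it by $o_P(1/n)$ when $n=o(p^{k+1/2})$, a range that includes all $n\le p$. The sliced statistic of the two-stage procedure does so when $n=o(p^{k-1/2})$. Theorem 1 improves on the first exponent for every $k\ge1$ and on the second for every $k\ge2$. The expansions behind (b) and (c) are in the spirit of [19,21,22].

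## 5. Discussion

For predictors that are marginally independent of the response, no choice of kernel restores exponential dimensionality in the worst case. The kernel does affect the polynomial exponent, and the weight $p^{-1/2}$ gives the best one.

The limit belongs to statistics of bounded degree. For fixed $k$ and $\delta$, estimating every $\int c_{\alpha,S}^2\,dt$ separately and taking maxima needs only $O(\ln p)$ observations, at the price of about $p^{k+1}$ statistics. Our results also do not conflict with the simulations in [20]. There the predictors are correlated and $\mathcal D^*$ contains all of them, so (C1) fails.

We have not determined the exact power of $\ln p$, whether (5) holds for strong signals, or how the procedure performs in small samples.

## Appendix. Proofs

We use two published inequalities.

*Hypercontractivity* [15, Theorem 9.21]. A polynomial $Q$ of degree at most $d$ in independent fair signs satisfies $\|Q\|_q\le(q-1)^{d/2}\|Q\|_2$ for $q\ge2$.

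*Randomization* [5, Theorem 3.5.3]. Let $g_\alpha$ be finitely many symmetric kernels of $r$ arguments that are canonical, meaning that they have mean zero in each argument. For fair signs $\sigma_i$, independent of each other and of the iid data,
$$\mathrm E\max_\alpha\Big|\sum_{|A|=r}g_\alpha(A)\Big|\le C_r\,\mathrm E\max_\alpha\Big|\sum_{|A|=r}\sigma_Ag_\alpha(A)\Big|.$$
Here $\sigma_A=\prod_{i\in A}\sigma_i$, and $g_\alpha(A)$ is the kernel evaluated at the observations in $A$.

### A.1. Proof of Theorem 1

Put $\eta=(\ln p/n)^{1/2}\le1$. Suppose at most $p$ canonical kernels $g_\alpha$ of $r$ arguments satisfy $|g_\alpha|\le F$. Given the data, hypercontractivity with $q=2\ln p$ bounds the expected maximum of the randomized sums by $p^{1/q}q^{r/2}\{\sum_AF(A)^2\}^{1/2}$. Hence the corresponding U-statistics satisfy
$$\mathrm E\max_\alpha|\mathbb U_n(g_\alpha)|\le C_r'\,\eta^r\|F\|_2. \tag{6}$$

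*Step 1: the means.* Define
$$\Pi(I)=\prod_{1\le j\le p,\ j\notin\mathcal D^*}\{1+\theta\kappa_j(I)\},\qquad \omega=\mathrm E\Pi,\qquad w_\alpha=\sum_{S\subseteq\mathcal D^*\setminus\{\alpha\}}\theta^{|S|}\int c_{\alpha,S}^m\,dt.$$
The factors of $\Pi$ are independent, with means at least one and variances at most $\theta^2$. So $\mathrm E\Pi^2\le(1+\theta^2)^p\omega^2\le e\omega^2$.

By (C1), $(1+\theta)^s\le e$, and therefore $\Pi/2\le L_\alpha\le e\Pi$ for every $\alpha$. Since $|c_{\alpha,S}|\le1/4$, we also have $w_\alpha\le1$. For noise predictors $w_\alpha=0$. In all cases
$$\mathrm Eh_\alpha=\omega w_\alpha,\qquad w_\alpha\ge\theta^k\delta_{\alpha,k}^m. \tag{7}$$

*Step 2: an envelope.* Let $\mathrm E_B$ condition on a set $B$ of $r$ of the $2m$ observations in (1). With $0^0=1$, we claim that
$$|\mathrm E_Bh_\alpha|\le e\,w_\alpha^{(1-r/m)_+}\,\mathrm E_B\Pi. \tag{8}$$
For $r\ge m$ this follows from $|h_\alpha|\le e\Pi$. For $r<m$, at least $m-r$ of the pairs $(i_l,i_l')$ avoid $B$.

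If $X_\alpha$ is noise, the integral in (1) is independent of the other factors and has conditional mean zero. This gives (8).

If $\alpha\in\mathcal D^*$, then $h_\alpha=g\Pi$, where
$$g=\sum_{S\subseteq\mathcal D^*\setminus\{\alpha\}}\theta^{|S|}\int\prod_{l=1}^m\Big[\{\mathbf 1(U_{i_l\alpha}>t_\alpha)-\mathbf 1(U_{i_l'\alpha}>t_\alpha)\}\prod_{j\in S\cup\{0\}}\mathbf 1(U_{i_lj}>t_j)\Big]dt.$$
The function $g$ involves no noise predictor, so $\mathrm E_Bh_\alpha=\mathrm E_Bg\,\mathrm E_B\Pi$. The $m$ brackets are independent, are bounded by one in absolute value, and have mean $c_{\alpha,S}(t)$. Hölder's inequality now gives
$$|\mathrm E_Bg|\le\sum_{S\subseteq\mathcal D^*\setminus\{\alpha\}}\theta^{|S|}\int|c_{\alpha,S}|^{m-r}dt\le e\,w_\alpha^{1-r/m}.$$
This proves (8).

*Step 3: the deviations.* Symmetrize $h_\alpha$ and take its Hoeffding decomposition,
$$\hat v_\alpha-\omega w_\alpha=\sum_{r=1}^{2m}\binom{2m}r\mathbb U_n(g_{\alpha,r}).$$
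The canonical kernel $g_{\alpha,r}$ is a signed sum of $2^r$ conditional expectations, each given at most $r$ observations. By (8) and $w_\alpha\le1$, we have $|g_{\alpha,r}|\le w_\alpha^{(1-r/m)_+}F_r$. Here $F_r$ does not depend on $\alpha$, and $\|F_r\|_2\le2^re^{3/2}\omega$.

Apply (6) to the nonzero kernels divided by $w_\alpha^{(1-r/m)_+}$. We obtain a random variable $\Xi\ge0$, with mean bounded in terms of $m$ alone, such that
$$|\hat v_\alpha/\omega-w_\alpha|\le\Xi\max_{1\le r\le2m}w_\alpha^{(1-r/m)_+}\eta^r\quad\text{for all }\alpha. \tag{9}$$

*Step 4: selection.* The average of $\Pi(I)$ over $I$ has variance at most $em\omega^2/n$. By the inequalities of Markov and Chebyshev, with probability at least $1-C/\tau-C/n$ we have $\Xi<\tau/4$ and $\omega/4\le\hat L_\alpha\le5\omega$ for all $\alpha$. Work on this event.

For a noise predictor, (9) gives $\hat u_\alpha^\circ<\tau\eta^m$, so it is not selected.

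If (2) holds, then $w_\alpha^{1/m}\ge4\tau\eta$ by (7). The maximum in (9) is then at most $w_\alpha/(4\tau)$. Hence
$$\hat u_\alpha^\circ\ge\tfrac3{16}w_\alpha\ge\tfrac3{16}(4\tau\eta)^m\ge\tau\eta^m,$$
and $\alpha$ is selected. ∎

### A.2. Proof of Theorem 2

For a multilinear polynomial $Q(\sigma)=\sum_Aq_A\sigma_A$, write $\|Q\|^2=\sum_Aq_A^2$. For a sign vector $x$, write $\chi_S(x)=\prod_{j\in S}x_j$.

The first lemma bounds the second moments of all low-degree polynomials at once. Its trace computation adapts the reduction used in [8] for Gegenbauer matrices of independent points.

**Lemma 1.** *Let $x_1,\dots,x_n$ be independent and uniform on $\{\pm1\}^{p-1}$, where $p\ge k+2$. Let $0<\lambda\le1$ and $\bar n=1+n\lambda^2$. There is $c_1=c_1(k,m)>0$ such that, if $\bar n^m\le c_1p^k(\ln p)^{-2m-k}$, then with probability at least $1-1/p$ the $x_i$ have the following property.*

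*Take any $\rho_1,\dots,\rho_n\in[-\lambda,\lambda]$. Draw a uniform $k$-subset $S$, and then independent signs $\sigma_i^*$ with means $\rho_i\chi_S(x_i)$. Then*
$$\mathrm EQ(\sigma^*)^2\le2^{m+1}\|Q\|^2\quad\text{for all }Q\text{ of degree at most }m. \tag{10}$$

**Proof.** Let $N=\binom{p-1}k$ and $\chi_S(A)=\prod_{i\in A}\chi_S(x_i)$. Define matrices indexed by the subsets of $\{1,\dots,n\}$ of size at most $m$:
$$M_{AB}=\frac1N\sum_{|S|=k}\chi_S(A)\chi_S(B),\qquad \Lambda=\operatorname{diag}(\lambda^{|A|}),\qquad G=\Lambda(M-\mathbf I)\Lambda.$$
Note that $M_{AA}=1$.

We first show that $\|G\|_{\rm op}\le1$ implies (10). Given $S$, the variables $\sigma_i^*-\rho_i\chi_S(x_i)$ are independent and centered, with variance at most one. Expanding $Q$ in them gives
$$\mathrm E\{Q(\sigma^*)^2\mid S\}\le\sum_B\Big\{\sum_{A\cap B=\emptyset}q_{A\cup B}\,\rho_A\chi_S(A)\Big\}^2,$$
where $\rho_A=\prod_{i\in A}\rho_i$. Averaged over $S$, the term indexed by $B$ equals $z^\top\Lambda M\Lambda z$ for a vector $z$ with $\|z\|^2\le\sum_{A\supseteq B}q_A^2$. Since $\Lambda M\Lambda=\Lambda^2+G$, this term is at most $2\|z\|^2$. Each $q_A^2$ is counted at most $2^m$ times, which gives (10).

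It remains to bound $\|G\|_{\rm op}$. For even $L$,
$$\mathrm E\operatorname{tr}G^L=\sum\lambda^{2(|A_1|+\dots+|A_L|)}\,\psi(A_1,\dots,A_L),\qquad \psi=\mathrm E\prod_tM_{A_tA_{t+1}}.$$
The sum runs over cyclic words in which neighboring entries differ. Group the words into classes under relabeling of the observations. There are at most $(mL+1)^{mL}$ classes. A class using $v$ observations has at most $n^v$ words, each of weight at most $\lambda^{2v}$. It therefore contributes at most $\bar n^v|\psi|$.

Suppose a word has length at least two and some observation $i$ occurs in exactly one entry $A_t$. Integrating over $x_i$ and using the orthonormality of the $\chi_S$ gives
$$\mathrm E_{x_i}(M_{A_{t-1}A_t}M_{A_tA_{t+1}})=N^{-1}M_{A_{t-1}A_{t+1}}.$$
Delete $A_t$. If this makes two equal entries adjacent, merge them, which leaves $\psi$ unchanged. One such round extracts a factor $1/N$, removes at most $m$ observations, and shortens the word by one or two. Neighboring entries again differ, unless the length has become one.

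Repeat until no round is possible, say after $b$ rounds at length $\ell$. Then $2b+\ell\ge L$. Put $\gamma=\bar n^m/N$. Since $N\ge(p/2k)^k$, we have $\gamma\le1$ for small $c_1$. There are two cases.

* If $\ell=1$, then $\psi=N^{-b}$ and $v\le m(b+1)$. Also $b\ge L/2$, because $L$ is even. So $\bar n^v|\psi|\le N\gamma^{L/2}$.
* If $\ell\ge2$, every remaining observation occurs at least twice, so $v\le m(b+\ell/2)$. For $A\ne B$, the entry $M_{AB}$ has the law of $N^{-1}\sum_S\chi_S(x_1)$. By hypercontractivity its $\ell$-norm is at most $(L^k/N)^{1/2}$. Hölder's inequality gives $|\psi|\le N^{-b}(L^k/N)^{\ell/2}$. So $\bar n^v|\psi|\le(L^k\gamma)^{L/2}$.

Altogether,
$$\Pr(\|G\|_{\rm op}>1)\le\mathrm E\operatorname{tr}G^L\le N\{(mL+1)^{2m}L^k\gamma\}^{L/2}.$$
Take $L=2\lceil(k+1)\ln p\rceil$. For small $c_1$ the expression in braces is at most $1/e$. As $N\le p^k$, the bound is at most $1/p$. ∎

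The second lemma turns (10) into a statement about thresholds. It uses random restrictions, a standard tool for polynomial threshold functions; see [10].

Let $I_0=\{1,\dots,n\}$. For $j<R$, obtain $I_{j+1}$ by keeping each element of $I_j$ independently with probability $r$. Let $\sigma^0$ be a vector of independent fair signs, and let $\sigma^*$ be a random sign vector. Take $\sigma^0$, $\sigma^*$ and the chain of sets to be independent. Let $\sigma^1$ equal $\sigma^*$ on $I_R$ and $\sigma^0$ elsewhere.

**Lemma 2.** *Suppose $\sigma^*$ satisfies* (10). *Put $a=9^{-m}/4$ and $b=2^{m+6}mr$, and assume $b\le a$. Then every polynomial $T$ of degree at most $m$ satisfies*
$$\Pr\{\operatorname{sign}T(\sigma^0)\ne\operatorname{sign}T(\sigma^1)\}\le(1-a)^R+Rb.$$

**Proof.** Let $\mathcal G_j$ be generated by $I_0,\dots,I_j$ and the coordinates of $\sigma^0$ outside $I_j$. Fix $j<R$ and condition on $\mathcal G_j$. The vectors $\sigma^0$ and $\sigma^1$ agree outside $I_j$. On both, $T$ therefore reduces to the same polynomial $\sum_{A\subseteq I_j}q_A\sigma_A$. Put $v^2=\sum_{A\ne\emptyset}q_A^2$.

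Split this polynomial as $\mu+Q$, where $Q$ collects the monomials that meet $I_{j+1}$. The part $\mu$ has the same value at $\sigma^0$ and $\sigma^1$, and that value is $\mathcal G_{j+1}$-measurable. A nonconstant monomial meets $I_{j+1}$ with probability at most $mr$, so $\mathrm E(\|Q\|^2\mid\mathcal G_j)\le mrv^2$.

Now condition also on all the sets. The second moment of $Q(\sigma^0)$ is $\|Q\|^2$. That of $Q(\sigma^1)$ is at most $2^{m+1}\|Q\|^2$, as one sees by fixing $\sigma^0$, applying (10) to the coordinates in $I_R$, and averaging over $\sigma^0$. By Markov's inequality, the event
$$\mathcal B_j=\{v>0,\ \max(|Q(\sigma^0)|,|Q(\sigma^1)|)\ge v/4\}$$
satisfies $\Pr(\mathcal B_j\mid\mathcal G_j)\le b$.

Let $\mathcal L_j=\{|\mu|\ge v/4\}$, which belongs to $\mathcal G_{j+1}$. On $\mathcal L_j\setminus\mathcal B_j$ the two signs agree, including when $v=0$.

Given $\mathcal G_j$, the variable $T(\sigma^0)$ has second moment at least $v^2$. By hypercontractivity its fourth moment is at most $9^m$ times the square of its second moment. The Paley–Zygmund inequality gives
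$$\Pr\{|T(\sigma^0)|\ge v/2\mid\mathcal G_j\}\ge\tfrac9{16}\,9^{-m}\ge2a.$$
Outside $\mathcal B_j$, this event implies $\mathcal L_j$. Hence $\Pr(\mathcal L_j\mid\mathcal G_j)\ge2a-b\ge a$.

The probability that no $\mathcal L_j$ occurs is thus at most $(1-a)^R$. The probability that some $\mathcal B_j$ occurs is at most $Rb$. ∎

**Proof of Theorem 2.** Fix $\alpha$ and write $\mathcal D=S\cup\{\alpha\}$. Let $x_i$ be the sign vector of the $i$th observation on $\mathbf X_{-\alpha}$. In (3), the conditional mean of the product of signs given $Y=y$ is
$$\rho(y)=\tanh\{(|y+\beta|-|y-\beta|)/2\},$$
so $|\rho(y)|\le\beta$. Define $\sigma$, $\mathcal F$ and $\rho_i$ according to the type of $T$.

* If $T$ has degree $m$ in $X_\alpha$, let $\sigma_i=\operatorname{sign}(X_{i\alpha})$ and $\rho_i=\rho(Y_i)$. Let $\mathcal F$ be generated by the $|X_{i\alpha}|$ and all observations on the other variables.
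* If $T$ has degree $m$ in $Y$, let $\sigma_i=\operatorname{sign}(Y_i)$ and $\rho_i=\rho(|Y_i|)\operatorname{sign}(X_{i\alpha})$. Let $\mathcal F$ be generated by the $|Y_i|$ and all observations on $\mathbf X$.

Under (3), $Y$ is independent of $(|X_\alpha|,\mathbf X_{-\alpha})$, and $|Y|$ is independent of $\mathbf X$. So in both cases $P_{\mathcal D}$ and $P_0$ agree on $\mathcal F$. Given $\mathcal F$, the $\sigma_i$ are independent, with means $\rho_i\chi_S(x_i)$ under $P_{\mathcal D}$ and zero under $P_0$. Moreover, $T$ is then a polynomial of degree at most $m$ in $\sigma$.

Choose $R$ and then $r$, depending only on $m$ and $\varepsilon$, so that Lemma 2 applies with a bound of at most $\varepsilon/2$. Put $\lambda=\beta r^{-R}$. If $c$ is small enough, then $\lambda\le1$, and (4) implies both the hypothesis of Lemma 1 and $1/p\le\varepsilon/2$.

Given $\mathcal F$, generate $\sigma^*$ as in Lemma 1, with $r^{-R}\rho_i$ in place of $\rho_i$. Each index lies in $I_R$ independently with probability $r^R$. Hence $\sigma^1$ has the conditional law of $\sigma$ under $\bar P_\alpha$, while $\sigma^0$ has its conditional law under $P_0$. Apply Lemma 2 on the event of Lemma 1 and integrate over $\mathcal F$. This proves (5).

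A uniformly chosen element $\alpha$ of a uniformly chosen $\mathcal D$ is uniform on $\{1,\dots,p\}$. Given $\alpha$, the sample has law $\bar P_\alpha$. Averaging (5) over $\alpha$ with $T=T_\alpha$ gives (a).

For (b), apply (5) to $T_j-T_\alpha$, sum over $j$ and average over $\alpha$. Then use $\sum_{\alpha=1}^pr_\alpha\ge p^2/2$. ∎

### A.3. Proof of Theorem 3

Let $q=p-s$, and let primes denote independent copies.

*Part (a).* Put $\mathbf V=(Y,\mathbf X_{\mathcal D^*\setminus\{\alpha\}})$. The covariance matrix of $(\mathbf V,\mathbf W)$ is block diagonal. The kernel on $(\mathbf V,\mathbf W)$ is therefore the kernel on $\mathbf V$ times $K=\exp(-\|\mathbf W-\mathbf W'\|^2/2)$. We have $\mathrm EK=3^{-q/2}$ and $\mathrm EK^2=5^{-q/2}$.

Write $H(\cdot,\cdot)$ for the HSIC and $H(\mathbf Z)=H(\mathbf Z,\mathbf Z)$. By independence,
$$H\{X_\alpha,(\mathbf V,\mathbf W)\}=3^{-q/2}H(X_\alpha,\mathbf V).$$
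Next, $H\{(\mathbf V,\mathbf W)\}$ is the squared $L^2$ norm of the kernel after each argument is projected onto the functions with mean zero. Projecting further, onto the functions with conditional mean zero given $\mathbf W$, shows that $H\{(\mathbf V,\mathbf W)\}\ge5^{-q/2}H(\mathbf V)$. Since $\mathrm{HR}(X_\alpha,\mathbf V)\le1$, part (a) follows.

*Parts (b) and (c).* For (b), keep $\mathbf V$ and put $r=k+1$. For (c), work under the conditional law in the slice, with $\mathbf V=\mathbf X_{\mathcal D^*\setminus\{\alpha\}}$ and $r=k$. In both cases $X_\alpha$ is standard normal, and it is independent of $(\mathbf V_B,\mathbf W)$ whenever $|B|<r$.

Put $\xi=\|\mathbf W-\mathbf W'\|^2$ and $d_j=(V_j-V_j')^2$. By inclusion–exclusion,
$$\Big(\xi+\sum_jd_j\Big)^{1/2}=\sum_Bf_B,\qquad f_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\Big(\xi+\sum_{j\in A}d_j\Big)^{1/2}.$$
For $B\neq\emptyset$, $f_B$ is an integral of the $|B|$th derivative of the square root over a box with sides $d_j$. So $|f_B|\le C\xi^{1/2-|B|}\prod_{j\in B}d_j$. Since $\xi\sim2\chi^2_q$ is independent of the $d_j$, we get $\|f_B\|_2=O(p^{1/2-|B|})$.

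Let $\mathbf F_B$ be the sample matrix of $f_B$, which has zero diagonal. Let $\mathbf K$ be the sample matrix of the kernel $|x-x'|$ for $X_\alpha$, centered in each argument under the population law. Then
$$\hat{\mathcal V}(\mathbf V,\mathbf W)=n^{-2}\sum_B\operatorname{tr}(\mathbf K\mathbf J\mathbf F_B\mathbf J),$$
and the term $B=\emptyset$ is $\hat{\mathcal V}(\mathbf W)$. By the Cauchy–Schwarz inequality, the terms with $|B|\ge r$ are $O_P(p^{1/2-r})$.

If $1\le|B|<r$, then $\mathbf K$ is independent of $\mathbf F_B$. The entries of $\mathbf K$ above the diagonal are centered and uncorrelated. Because $\mathbf F_B$ has zero diagonal,
$$\sum_i|(\mathbf J\mathbf F_B\mathbf J)_{ii}|\le\frac3n\sum_{i,l}|(\mathbf F_B)_{il}|\le3\|\mathbf F_B\|_F.$$
Given $\mathbf F_B$, the mean absolute value of the trace is therefore at most $C\|\mathbf F_B\|_F$. This norm is $O_P(np^{-1/2})$, and both expansions follow.

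*The standard deviation.* The variable $\|\mathbf W+\mathbf W'\|^2$ is an independent copy of $\xi$, and $\mathrm E\xi^{3/2}=2(q+1)\mathrm E\xi^{1/2}$. Hence
$$\mathrm E(\xi^{1/2}W_jW_j')=\frac{\mathrm E\xi\,\mathrm E\xi^{1/2}-\mathrm E\xi^{3/2}}{4q}=-\frac{\mathrm E\xi^{1/2}}{2q},$$
which is of exact order $q^{-1/2}$. The same identity with $q=1$ gives, for $i\ne l$,
$$\mathrm E\{(\mathbf J\mathbf K\mathbf J)_{il}X_{i\alpha}X_{l\alpha}\}=-\tfrac12\{(1-1/n)^2+1/n^2\}\,\mathrm E|X_\alpha-X_\alpha'|.$$

The $q\binom n2$ variables $X_{i\alpha}X_{l\alpha}W_{ij}W_{lj}$, $i<l$, are centered and orthonormal. Only the entries $(i,l)$ and $(l,i)$ of $\mathbf F_\emptyset$ contribute to the inner product of such a variable with $\hat{\mathcal V}(\mathbf W)$. By the last two displays, this inner product is at least a constant times $n^{-2}q^{-1/2}$. Bessel's inequality gives $\operatorname{var}\hat{\mathcal V}(\mathbf W)\ge c/n^2$. ∎
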